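\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Hc}{\mathcal{H}}
\newcommand{\Oc}{\mathcal{O}}
\newcommand{\ii}{\mathrm{i}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\qf}{qf}

\begin{document}

\title{A Riemannian Inexact Newton Method for Inverse Eigenvalue and Singular Value Problems That Converges from Almost Every Initial Value}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Weyl--Horn condition decides whether a matrix can have given eigenvalues and singular values. Chiang, Lin, and Jin proposed a Riemannian inexact Newton method for computing a real matrix of this kind. They stated that it converges globally and quadratically, provided that it does not break down and has a limit point. We show that the differential of their equation is surjective at none of its roots, so the usual convergence argument does not apply. We then give a Newton method for a different equation, whose Jacobian is the identity minus a doubly stochastic matrix, and analyze it in exact arithmetic with no assumption on the iterates. For all Weyl--Horn data closed under conjugation, after an explicit splitting of the data, and for almost every initial value, the method converges to a real solution and the rate is Q-quadratic. From an explicit initial value, it attains relative accuracy $\epsilon$ in all eigenvalues within $O(n^{9/2}(n+\log(\kappa/\delta))^2+\log\log(1/\epsilon))$ iterations. Here $\kappa$ is the condition number and $\delta$ is the slack in the Weyl--Horn inequalities, both measured after the splitting. Constraints on individual entries are not treated.
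\end{abstract}

\section{Introduction}

Order the eigenvalues and singular values of an $n\times n$ matrix so that $|\lambda_1|\ge\cdots\ge|\lambda_n|$ and $\sigma_1\ge\cdots\ge\sigma_n\ge0$. Weyl~\cite{Weyl} proved that
\begin{equation}\label{eq:WH}
\prod_{i=1}^j|\lambda_i|\le\prod_{i=1}^j\sigma_i\quad(1\le j<n),\qquad \prod_{i=1}^n|\lambda_i|=\prod_{i=1}^n\sigma_i,
\end{equation}
and Horn~\cite{Horn} proved that there is no other restriction. The computational form of Horn's theorem is the inverse eigenvalue and singular value problem:
\begin{quote}
(\textbf{IESP}) The lists $\boldsymbol\lambda$ and $\boldsymbol\sigma$ satisfy \eqref{eq:WH}, and $\boldsymbol\lambda$ is closed under conjugation. Compute a real matrix whose eigenvalues are $\boldsymbol\lambda$ and whose singular values are $\boldsymbol\sigma$.
\end{quote}
Particular solutions can be built by finite recursions \cite{Chu,LiMathias,JHL}. Chiang, Lin, and Jin~\cite{CLJ} instead wrote the IESP as an equation $F(X)=0$ on a matrix manifold and applied an inexact Newton method with backtracking. Their main result \cite[Theorem~3.4]{CLJ} states that, if the method does not break down and $X_*$ is a limit point of the iterates, then $F(X_*)=0$ and the iterates converge quadratically to $X_*$. Three difficulties remain.
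\begin{itemize}
\item The hypotheses concern the iterates and cannot be checked from the data. There is also no bound on the number of iterations.
\item The proof bounds the pseudoinverse of $DF(X_k)$ by twice that of $DF(X_*)$. This needs $DF(X_*)$ to be surjective, which never happens (Proposition~\ref{prop:old}).
\item With nonreal eigenvalues, $F$ may have no root although the IESP is solvable (Example~\ref{ex:two}).
\end{itemize}

Related convergence theorems are conditional as well. The Riemannian Newton and dogleg methods of \cite{ZBJ,ZYBJ} obtain their quadratic rate from surjectivity at an accumulation point. The Riemannian Levenberg--Marquardt method of \cite{AOT} guarantees stationarity globally, and a quadratic rate near a root at which an error bound holds. For the affinely parameterized inverse singular value problem, the recent global method of \cite{YWSL} assumes nonsingularity at an accumulation point.

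In this work we remove all hypotheses on the iterates, by changing both the equation and the method. Our main result, Theorem~\ref{thm:main}, covers every instance of the IESP, including repeated values, zeros, and equalities in \eqref{eq:WH}. After an explicit splitting of the data, it requires only that certain minors of the initial orthogonal matrices be nonzero. It gives convergence to a solution, a Q-quadratic rate, and a bound on the number of iterations. To our knowledge, no earlier Newton-type method for the IESP has these guarantees. Like \cite[Theorem~3.4]{CLJ}, the result concerns the problem without entry constraints. We do not claim that the method is cheaper than the finite recursions.

We apply Newton's method to the logarithm of the diagonal of a QR factor, and we move the right singular vectors only by diagonal scaling. This map is the one in Kostant's nonlinear convexity theorem~\cite{Kostant}. For its linear counterpart, the diagonal of a symmetric matrix, restriction to a scaling orbit is a known idea; see Atiyah~\cite{Atiyah}, Bloch, Flaschka, and Ratiu~\cite{BFR}, Leite and Tomei~\cite{LT}, and the scaling approach of Franks~\cite{Franks} to the Schur--Horn theorem. The Poisson-geometric work of Lu and Ratiu~\cite{LR} and Lu~\cite{Lu} suggested to us that the nonlinear map should be monotone on such an orbit, although our proofs do not use it. Our globalization follows a regularization path, as Marteau-Ferey, Bach, and Rudi~\cite{MBR} do for convex functions that are generalized self-concordant in the sense of Bach~\cite{Bach}. The new ingredients are a doubly stochastic formula for the Jacobian (Lemma~\ref{lem:jac}) and a bound on its relative variation that does not depend on the data (Lemma~\ref{lem:rel}). Together they take the place of a convex potential.

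Section~2 derives the equation and the method, and Section~3 proves convergence. Section~4 gives two examples, and Section~5 concludes. The splitting of the data is carried out in the appendix.

\section{Riemannian inexact Newton method}

We write $\|\cdot\|$ for the Euclidean or Frobenius norm, $\|\cdot\|_2$ for the spectral norm, $\odot$ for the Hadamard product, and $[A,B]=AB-BA$. For $x\in\R^n$, let $D_x=\diag(x)$ and $\osc x=\max_px_p-\min_px_p$. The orthogonal group is $\Oc(n)$, and $\qf$ denotes the orthogonal factor in the QR factorization with positive diagonal. Put $\Sigma=\diag(\sigma_1,\dots,\sigma_n)$.

The equation in \cite{CLJ} is
\begin{equation}\label{eq:old}
F(U,V,W):=U\Sigma V^\top-(\Lambda+W)=0,\qquad U,V\in\Oc(n).
\end{equation}
Here $\Lambda$ is block diagonal. It has a block $\left[\begin{smallmatrix}\alpha&\beta\\-\beta&\alpha\end{smallmatrix}\right]$ for each nonreal pair $\alpha\pm\beta\ii$ and a $1\times1$ block for each real eigenvalue. The matrix $W$ is strictly block upper triangular.

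\begin{proposition}\label{prop:old}
The differential $DF$ is not surjective at any root of \eqref{eq:old}.
\end{proposition}

\begin{proof}
Let $A=\Lambda+W=U\Sigma V^\top$. The range of $DF$ consists of matrices $Z=K_1A+AK_2-\Delta W$, with $K_1,K_2$ skew-symmetric and $\Delta W$ strictly block upper triangular. If $A$ is nonsingular, then $A^{-1}$ is block upper triangular, so $\operatorname{trace}(A^{-1}Z)=0$. Otherwise $\Lambda$ has a zero $1\times1$ block, say in position $j$. Then $A$ has a right null vector $v\ne0$ supported in $\{1,\dots,j\}$ and a left null vector $u\ne0$ supported in $\{j,\dots,n\}$, and $u^\top Zv=0$.
\end{proof}

Consequently, if $X_k$ tends to a root and every $DF(X_k)$ is surjective, then the pseudoinverses $DF(X_k)^\dagger$ are unbounded. This does not show that the algorithm of \cite{CLJ} diverges, but the argument for its convergence does not apply.

We replace \eqref{eq:old} by a smaller equation. Suppose for now that $n\ge2$ and $\sigma_n>0$, and put $s_i=\log\sigma_i$ and $\kappa=\sigma_1/\sigma_n$. For $V\in\Oc(n)$, the QR factorization of $\Sigma V^\top$ gives a unique $U\in\Oc(n)$ such that
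\[
T=T(V)=U\Sigma V^\top
\]
is upper triangular with positive diagonal. Define
\[
\Phi(V)=(\log T_{11},\dots,\log T_{nn})^\top .
\]
The \emph{triangular problem} is to solve $\Phi(V)=a$, where $a\in\R^n$ satisfies $\sum_pa_p=\sum_is_i$ and
\begin{equation}\label{eq:delta}
\delta:=\min\Big\{1,\ \min_{1\le|S|<n}\Big(s_1+\dots+s_{|S|}-\sum_{p\in S}a_p\Big)\Big\}\ge0 .
\end{equation}
Here $S$ runs over subsets of $\{1,\dots,n\}$. The next lemma, proved in the appendix, shows that it is enough to treat $\delta>0$.

\begin{lemma}\label{lem:split}
Any instance of the IESP can be split, by a finite explicit procedure, into triangular problems with $\delta>0$. There may be none, and their orders add up to at most $n$. Each choice $\mathbf V$ of one orthogonal matrix per problem determines a real $n\times n$ matrix $A(\mathbf V)$ with the following properties.
\begin{itemize}
\item[\rm(a)] The singular values of $A(\mathbf V)$ are $\boldsymbol\sigma$. Its eigenvalues are $\lambda_je^{\epsilon_j}$, where $\epsilon_j$ is real and $|\epsilon_j|$ is at most the largest of the residuals $\|\Phi(V)-a\|$.
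\item[\rm(b)] $A(\mathbf V)$ is a smooth function of the factors $T(V)$, and these factors are smooth functions of $A(\mathbf V)$.
\item[\rm(c)] If $\boldsymbol\lambda$ is real, then $A(\mathbf V)$ is upper triangular and has a singular value decomposition that depends smoothly on $\mathbf V$.
\end{itemize}
\end{lemma}

We return to one triangular problem. Call $V\in\Oc(n)$ \emph{generic} if the submatrix $V[S,1{:}j]$, with rows in $S$ and columns $1,\dots,j$, is nonsingular whenever $1\le|S|=j<n$. In that case put
\[
\omega(V)=\max_{1\le|S|=j<n}\big\|V[S,1{:}j]^{-1}\big\|_2\ \ge 1 .
\]
This is the least constant such that $\|v\|\le\omega(V)\|v_S\|$ for all such $S$ and all $v$ in the span of the first $|S|$ columns. If $Z$ has independent standard Gaussian entries, then $\qf(Z)$ is Haar distributed and almost surely generic. Thus almost every $V$ is generic.

Fix $V_0\in\Oc(n)$, let $\Hc=\{x\in\R^n:\sum_px_p=0\}$, and define
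\[
R_V(h)=\qf(e^{D_h}V),\qquad V(x)=R_{V_0}(x),\qquad G(x)=\Phi(V(x))-a .
\]
Uniqueness of the QR factorization gives $V(x+h)=R_{V(x)}(h)$, so $R$ serves as a retraction on the orbit $\{V(x)\}$. Since $\det T=\det\Sigma$, the values of $G$ lie in $\Hc$. We seek a root of $G$ in $\Hc$.

To describe the Jacobian $J(x)$ of $G$ on $\R^n$, let $\xi$ be a standard Cauchy random variable, so that $\E e^{\ii\xi u}=e^{-|u|}$. With $V=V(x)$ and the corresponding $U$, put
\[
\rho_{ij}=e^{-|s_i-s_j|},\qquad M=U\Sigma^{\ii\xi}V^\top,\qquad P_{pq}=\E|M_{pq}|^2=\sum_{i,j}\rho_{ij}U_{pi}U_{pj}V_{qi}V_{qj}.
\]
The matrix $M$ is unitary for every $\xi$, so $P$ is doubly stochastic.

\begin{lemma}\label{lem:jac}
We have $J(x)=I-P$. For every $y\in\R^n$,
\begin{equation}\label{eq:form}
2\,y^\top J(x)y=\sum_{p,q}P_{pq}(y_p-y_q)^2\ \ge\ \sum_{i,j}(1-\rho_{ij}^2)\,(V^\top D_yV)_{ij}^2 .
\end{equation}
\end{lemma}

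\begin{proof}
Let a prime denote differentiation in the direction $h$. Write $V'=V\Omega$ and $U'=KU$, where $\Omega$ and $K$ are skew-symmetric, and put $B=V^\top D_hV$. Differentiating the QR factorization of $e^{tD_h}V$ at $t=0$ shows that $B-\Omega$ is upper triangular. Hence
\[
\Omega_{ij}=\sgn(i-j)B_{ij}.
\]
Thus $B+\Omega$ is lower triangular, and $\Sigma(B+\Omega)\Sigma^{-1}=\rho\odot(B+\Omega)$. We also have
\[
T'T^{-1}=K-U\Sigma\Omega\Sigma^{-1}U^\top,\qquad TD_hT^{-1}=U\Sigma B\Sigma^{-1}U^\top .
\]
Subtraction gives $T'T^{-1}-TD_hT^{-1}=K_0-H$, where
\begin{equation}\label{eq:KH}
K_0=K-U(\rho\odot\Omega)U^\top,\qquad H=U(\rho\odot B)U^\top=\E\,[MD_hM^*].
\end{equation}
The matrix $T'T^{-1}-TD_hT^{-1}$ is upper triangular with diagonal $Jh-h$. Since $K_0$ is skew-symmetric and $H$ is symmetric, we obtain
\begin{equation}\label{eq:K0}
(K_0)_{pq}=\sgn(p-q)H_{pq},\qquad (Jh)_p=h_p-H_{pp}=h_p-(Ph)_p .
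\end{equation}
The equality in \eqref{eq:form} holds because $P$ is doubly stochastic. For the inequality take $h=y$. Then $\|U^\top D_yU\|=\|B\|=\|y\|$, so
\[
2y^\top Py=2\langle U^\top D_yU,\rho\odot B\rangle\le\|y\|^2+\|\rho\odot B\|^2 .
\]
Therefore $2y^\top Jy\ge\|B\|^2-\|\rho\odot B\|^2$.
\end{proof}

In particular, $G$ is monotone, $\|J\|_2\le2$, and $J+\mu I$ is invertible on $\Hc$ for every $\mu>0$. Put $G_\mu(x)=G(x)+\mu x$. Our method drives $\mu$ to zero and keeps $G_\mu$ small. Given $x_k$ and $\mu_k$, it computes a Newton direction $u_k\in\Hc$ and a centering direction $v_k\in\Hc$ such that
\begin{equation}\label{eq:inexact}
\begin{aligned}
\|(J(x_k)+\mu_kI)u_k+G(x_k)\|&\le\eta_k\|G(x_k)\|,\\
\|(J(x_k)+\mu_kI)v_k+G_{\mu_k}(x_k)\|&\le\eta_k\|G_{\mu_k}(x_k)\|.
\end{aligned}
\end{equation}
The forcing terms $\eta_k$ play the same role as in \cite{EW,CLJ}. The method then backtracks along the curve $h=tu_k+t(1-t)v_k$ until
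\begin{equation}\label{eq:test}
\|G_{(1-t)\mu_k}(x_k+h)\|\le\tfrac13(1-t)\mu_km_k ,
\end{equation}
where $m_k$ records the size of the iterates so far.

\begin{center}
\begin{tabular}{rl}
\hline
\multicolumn{2}{l}{Algorithm 1: Inexact Newton backtracking method on a scaling orbit}\\
\hline
\multicolumn{2}{l}{\textbf{Input:} a triangular problem $(\boldsymbol\sigma,a)$, an initial value $V_0\in\Oc(n)$, a tolerance $\epsilon$}\\
\multicolumn{2}{l}{\textbf{Output:} $V_k$ with $\|\Phi(V_k)-a\|\le\epsilon$}\\
1& Set $k=0$, $x_0=0$, $\mu_0=6$, $m_0=\|G(0)\|/2$. If $m_0=0$, return $V_0$.\\
2& \textbf{repeat}\\
3& \quad Set $\eta_k=\min\{1,\mu_k\}/20$ and find $u_k,v_k\in\Hc$ satisfying \eqref{eq:inexact}.\\
4& \quad \textbf{for} $\tau=2^j\min\{1,\mu_k\}$, $j=0,1,2,\dots$\\
5& \qquad Set $t=1/(1+\tau)$ and $h=tu_k+t(1-t)v_k$.\\
6& \quad \textbf{until} \eqref{eq:test} holds;\\
7& \quad Set $x_{k+1}=x_k+h$, $V_{k+1}=R_{V_k}(h)$, and $\mu_{k+1}=(1-t)\mu_k$.\\
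8& \quad Set $m_{k+1}=\max\{m_k,\|x_{k+1}\|\}$ and $k\leftarrow k+1$.\\
9& \textbf{until} $\|G(x_k)\|\le\epsilon$.\\
\hline
\end{tabular}
\end{center}

Since $\rho_{ij}=\sigma_j/\sigma_i$ for $i\le j$, running sums give each $P_{pq}$ in $O(n)$ operations. Step~3 therefore costs $O(n^3)$ operations, and so does each trial of \eqref{eq:test}. The linear systems have order $n$, whereas those for \eqref{eq:old} have order $n^2$.

\section{Convergence Analysis}

We work in exact arithmetic and omit the stopping test in step~9. If $G(0)=0$, the iterates are taken to be constant and there is nothing to prove, so we assume $G(0)\neq0$. For generic $V_0$ we write
\[
\omega=\omega(V_0),\qquad L_d=1+\log(n\kappa\omega/d)\quad(0<d\le1).
\]
We first show that the Jacobian is nonsingular on $\Hc$ along the whole orbit.

\begin{lemma}\label{lem:gap}
If $V_0$ is generic, then for all $x,y\in\Hc$,
\[
y^\top J(x)y\ge\frac{1-\kappa^{-2/(n-1)}}{n\,\omega^4e^{4\osc x}}\,\|y\|^2 .
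\]
\end{lemma}

\begin{proof}
Let $y\neq0$ and $V=V(x)$. For each $j$, the span of the first $j$ columns of $V$ is the image under $e^{D_x}$ of the corresponding span for $V_0$. Hence $\bar\omega:=\omega(V)\le e^{\osc x}\omega$.

Choose $j$ with $\sigma_j/\sigma_{j+1}\ge\kappa^{1/(n-1)}$, and let $\mathcal V$ be the span of the first $j$ columns of $V$. Choose $p,q$ with $y_p-y_q=\osc y$, and a set $S$ of size $j$ that contains $p$ but not $q$. By counting dimensions, there are unit vectors $v\in\mathcal V$ and $w\in\mathcal V^\perp$ such that $v$ vanishes on $S\setminus\{p\}$ and $w$ vanishes outside $S\cup\{q\}$.

The definition of $\bar\omega$, applied to $(S\setminus\{p\})\cup\{q\}$, gives $|v_q|\ge1/\bar\omega$. Next take $z\in\mathcal V$ with $z_S=w_S$. Since $z\perp w$,
\[
\|w_S\|^2=-z_qw_q\le(\bar\omega^2-1)^{1/2}\|w_S\|\,|w_q| .
\]
Together with $\|w_S\|^2=1-w_q^2$, this gives $|w_q|\ge1/\bar\omega$.

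The supports of $v$ and $w$ meet only in $\{p,q\}$, and $v\perp w$. Thus $v^\top D_yw=(y_q-y_p)v_qw_q$, and
\[
\sum_{i\le j<l}(V^\top D_yV)_{il}^2\ge(v^\top D_yw)^2\ge\frac{(\osc y)^2}{\bar\omega^4}\ge\frac{\|y\|^2}{n\bar\omega^4}.
\]
For $i\le j<l$ we have $\rho_{il}^2\le\kappa^{-2/(n-1)}$, so \eqref{eq:form} completes the proof.
\end{proof}

This lower bound can be exponentially small. To obtain a useful iteration count, we need to compare the variation of $P$ with $P$ itself.

\begin{lemma}\label{lem:rel}
For any $V_0\in\Oc(n)$ and $x,y,h\in\R^n$, the derivative $P'$ of $P$ at $x$ in the direction $h$ satisfies
\begin{equation}\label{eq:rel}
\sum_{p,q}|P'_{pq}|\,(y_p-y_q)^2\le18\,\|h\|\sum_{p,q}P_{pq}(y_p-y_q)^2 .
\end{equation}
\end{lemma}

\begin{proof}
We keep the notation of Lemma~\ref{lem:jac}. For a random scalar or matrix $X$, let $\|X\|_{\E}=(\E\|X\|^2)^{1/2}$. Put $Y=D_y$ and $\beta=\|[Y,M]\|_{\E}$. Then $\beta^2$ is the sum on the right of \eqref{eq:rel}. Since $|P'_{pq}|\le2\,\E\big(|M_{pq}||M'_{pq}|\big)$, the Cauchy--Schwarz inequality reduces \eqref{eq:rel} to
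\begin{equation}\label{eq:nine}
\|[Y,M']\|_{\E}\le9\|h\|\beta .
\end{equation}

We have $M'=KM-U\Sigma^{\ii\xi}\Omega V^\top$. By \eqref{eq:KH}, this equals $K_0M+MZ$, where
\[
Z=V\big(\Sigma^{-\ii\xi}(\rho\odot\Omega)\Sigma^{\ii\xi}-\Omega\big)V^\top=V(\Gamma\odot B)V^\top
\]
and
\[
\Gamma_{ij}=f(s_j-s_i),\qquad f(u)=\sgn(u)\big(e^{-|u|+\ii\xi u}-1\big).
\]
Here we used that $\sgn(i-j)=\sgn(s_j-s_i)$ whenever $s_i\ne s_j$. Consequently,
\begin{equation}\label{eq:four}
[Y,M']=[Y,K_0]M+K_0[Y,M]+[Y,M]Z+M[Y,Z].
\end{equation}

By \eqref{eq:K0}, the entries of $[Y,K_0]$ and $[Y,H]$ have equal moduli. By \eqref{eq:KH},
\[
[Y,H]=\E\big([Y,M]D_hM^*-MD_h[Y,M]^*\big).
\]
So the first term of \eqref{eq:four} has norm at most $2\|h\|\beta$. Since $\|K_0\|\le\|H\|\le\|h\|$ and $\|Z\|\le2\|B\|=2\|h\|$, the second and third terms have norms at most $\|h\|\beta$ and $2\|h\|\beta$.

It remains to bound the fourth term. If $uu'\ge0$, expanding the square gives
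\[
\E|f(u)-f(u')|^2=\big|e^{-2|u|}-e^{-2|u'|}\big|\le1-e^{-2|u-u'|}.
\]
If $uu'<0$, we apply this twice, passing through $f(0)=0$. In all cases,
\begin{equation}\label{eq:f}
\|f(u)-f(u')\|_{\E}\le2\big(1-e^{-2|u-u'|}\big)^{1/2}.
\end{equation}
The matrix $N=V^\top YV$ commutes with $B$, because $Y$ and $D_h$ are diagonal. Subtracting $\Gamma_{ij}[N,B]_{ij}=0$, we get
\[
[N,\Gamma\odot B]_{ij}=\sum_lN_{il}(\Gamma_{lj}-\Gamma_{ij})B_{lj}-\sum_lB_{il}(\Gamma_{il}-\Gamma_{ij})N_{lj}.
\]
Let $\widehat N_{ij}=(1-\rho_{ij}^2)^{1/2}|N_{ij}|$ and $\widehat B_{ij}=|B_{ij}|$. By \eqref{eq:f},
\[
\big\|[N,\Gamma\odot B]_{ij}\big\|_{\E}\le2(\widehat N\widehat B+\widehat B\widehat N)_{ij}.
\]
Now $\|\widehat B\|=\|h\|$, and $\|\widehat N\|\le\beta$ by \eqref{eq:form}. Since $[Y,Z]=V[N,\Gamma\odot B]V^\top$, the fourth term has norm at most $4\|h\|\beta$. The four bounds add up to \eqref{eq:nine}.
\end{proof}

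As a result, the error of the linear model is small relative to $\|Jh\|$, however small $J$ may be.

\begin{theorem}\label{thm:taylor}
For any $V_0\in\Oc(n)$ and any $x,h$ with $\|h\|\le1/30$,
\[
\|G(x+h)-G(x)-J(x)h\|\le10\,n^{3/2}\,\|h\|\,\|J(x)h\| .
\]
\end{theorem}

\begin{proof}
Sort the coordinates of $h$ in decreasing order. For $1\le j<n$, let $\chi_j$ be the indicator vector of the first $j$ of them, and let $g_j\ge0$ be the gap between the $j$th and the next. Then $h-\sum_jg_j\chi_j$ is a constant vector, and
\[
|h_p-h_q|=\sum_jg_j\big((\chi_j)_p-(\chi_j)_q\big)^2 .
\]
Put $w(t)=\sum_{p,q}P_{pq}(x+th)\,|h_p-h_q|$. Applying Lemma~\ref{lem:rel} to each $\chi_j$ gives, at the point $x+th$,
\[
\sum_{p,q}|P'_{pq}|\,|h_p-h_q|\le18\|h\|\,w(t).
\]
The left side bounds $|w'(t)|$, so $w(t)\le e^{0.6}w(0)$ on $[0,1]$. It also bounds $\|\frac{d}{dt}J(x+th)h\|$, because $(Jh)_p=\sum_qP_{pq}(h_p-h_q)$. By Taylor's formula, the remainder is at most $9e^{0.6}\|h\|w(0)$.

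Write $J=J(x)$. Since $P$ is doubly stochastic, $\chi_j^\top P\chi_l\le\min\{j,l\}=\chi_j^\top\chi_l$. Thus $\chi_j^\top J\chi_l\ge0$ for all $j,l$. With $c=\sum_j\chi_j$, we obtain
\[
w(0)=2\sum_jg_j\chi_j^\top J\chi_j\le2\sum_{j,l}g_l\,\chi_j^\top J\chi_l=2c^\top Jh .
\]
The entries of $c$ are $0,\dots,n-1$, so its projection onto $\Hc$ has norm at most $n^{3/2}/\sqrt{12}$. As $Jh\in\Hc$, it follows that $w(0)\le n^{3/2}\|Jh\|/\sqrt3$. Finally, $9e^{0.6}/\sqrt3<10$.
\end{proof}

Next we show that the backtracking loop ends, and we estimate the progress it makes.

\begin{theorem}\label{thm:step}
For any $V_0\in\Oc(n)$, Algorithm~1 does not break down, and its iterates satisfy
\begin{equation}\label{eq:inv}
\|x_k\|\le m_k,\qquad\|G_{\mu_k}(x_k)\|\le\tfrac13\mu_km_k,\qquad\|G(x_k)\|\le\tfrac43\mu_km_k .
\end{equation}
Put $b_k=6+120n^{3/2}m_k$. If $\gamma\in[0,1]$ is such that $y^\top J(x_k)y\ge\gamma\|y\|^2$ on $\Hc$, then
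\begin{equation}\label{eq:mu}
\mu_{k+1}=\frac{\tau_k}{1+\tau_k}\,\mu_k\qquad\text{with}\qquad\tau_k\le\frac{4b_k\mu_k}{\mu_k+\gamma}.
\end{equation}
The value $\gamma=0$ is always allowed.
\end{theorem}

\begin{proof}
The first two inequalities in \eqref{eq:inv} hold for $k=0$, and \eqref{eq:test} and step~8 preserve them. They imply the third. Assume \eqref{eq:inv} at step $k$ and drop the index. Step~3 can be carried out, since $J+\mu I$ is invertible on $\Hc$.

Write $J$, $G$, and $G_\mu$ for the values at $x$, and put $\zeta=\mu/(\mu+\gamma)$. For a trial step $h$, \eqref{eq:inexact} and \eqref{eq:inv} give
\[
(J+\mu I)h=-tG-t(1-t)G_\mu+r_1,\qquad\|r_1\|\le\tfrac53t\eta\mu m .
\]
Hence $\|(J+\mu I)h\|\le2t\mu m$. Since $h^\top Jh\ge\gamma\|h\|^2$, it follows that
\[
\|Jh\|\le2t\mu m,\qquad\|h\|\le2tm\zeta .
\]
With $r_2=G(x+h)-G-Jh$, substitution yields
\begin{equation}\label{eq:newres}
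G_{(1-t)\mu}(x+h)=(1-t)^2G_\mu+r_1-t\mu h+r_2 .
\end{equation}

Suppose that
\begin{equation}\label{eq:suff}
5\eta+bt\zeta\le1-t .
\end{equation}
Then $60n^{3/2}\|h\|\le bt\zeta\le1$, so Theorem~\ref{thm:taylor} applies and gives $\|r_2\|\le20n^{3/2}t\mu m\|h\|$. The last three terms of \eqref{eq:newres} therefore have total norm at most
\[
\tfrac13t\mu m\,(5\eta+bt\zeta)\le\tfrac13t(1-t)\mu m .
\]
The first term has norm at most $\frac13(1-t)^2\mu m$. Thus \eqref{eq:suff} implies \eqref{eq:test}.

In terms of $\tau$, condition \eqref{eq:suff} reads $5\eta(1+\tau)+b\zeta\le\tau$. Since $\gamma\le1$, we have $\min\{1,\mu\}\le2\zeta$, and so $5\eta\le\min\{1/4,\zeta/2\}$. Hence every $\tau\ge2b\zeta$ is accepted. The first trial value is at most $2\zeta$, and $\tau$ is doubled at each trial. The loop therefore ends with $\tau\le4b\zeta$.
\end{proof}

The proof also shows that iteration $k$ uses at most $1+\log_2(4b_k/\min\{1,\mu_k\})$ trials. We now bound $m_k$, and this is where the Weyl--Horn condition enters.

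\begin{theorem}\label{thm:bound}
Let $V_0$ be generic. If $0<d\le\min\{1,\delta+\mu_k\}$, then
\[
m_k\le\tfrac32n^{3/2}L_d\qquad\text{and}\qquad b_k\le181\,n^3L_d .
\]
\end{theorem}

\begin{proof}
Let $\mu>0$. The map $G$ is bounded, so Brouwer's theorem gives a fixed point $z_\mu\in\Hc$ of $-G/\mu$, that is, a root of $G_\mu$. Monotonicity gives $\mu\|x-z_\mu\|\le\|G_\mu(x)\|$ for $x\in\Hc$. By \eqref{eq:test}, $\|x_{l+1}\|\le\|z_{\mu_{l+1}}\|+m_l/3$ for every $l$. Induction yields
\begin{equation}\label{eq:m}
m_k\le\tfrac32\max\{m_0,\|z_{\mu_1}\|,\dots,\|z_{\mu_k}\|\}.
\end{equation}
The coordinates of $\Phi(V_0)$ and of $a$ lie in $[s_n,s_1]$, so $m_0\le\sqrt n\log\kappa\le n^{3/2}L_d$. Since $\mu_l$ decreases, it remains to prove that $\|z_\mu\|\le n^{3/2}L_d$ whenever $d\le\delta+\mu$.

Write $z=z_\mu$ and $V=V(z)$. Let $S$ consist of the positions of the $j$ largest coordinates of $z$, where $1\le j<n$. Suppose that the gap $g=\min_{p\in S}z_p-\max_{q\notin S}z_q$ is at least $1$. Partition $V$ into blocks $V_{11},V_{12},V_{21},V_{22}$, with row sets $S,S^c$ and column sets $\{1,\dots,j\}$, $\{j+1,\dots,n\}$. Partition $V_0$ in the same way. Then
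\[
V_{21}V_{11}^{-1}=e^{\diag(z_{S^c})}(V_0)_{21}(V_0)_{11}^{-1}e^{-\diag(z_S)},
\]
so $\|V_{21}\|_2\le\omega e^{-g}$. Orthogonality gives $\|V_{12}\|^2=\|V_{21}\|^2\le n\omega^2e^{-2g}$.

The matrix $T^{-1}$ is triangular, and $T^{-1}T^{-\top}=V\Sigma^{-2}V^\top$. Repeated use of the Cauchy--Binet formula gives
\begin{align*}
\prod_{p\in S}T_{pp}^{-2}=\big(\det T^{-1}[S,S]\big)^2
&\le\det\big((V\Sigma^{-2}V^\top)[S,S]\big)
=\sum_{|Q|=j}(\det V[S,Q])^2\prod_{i\in Q}\sigma_i^{-2}\\
&\le(\sigma_1\cdots\sigma_j)^{-2}\det\big(V_{11}V_{11}^\top+\kappa^2V_{12}V_{12}^\top\big)\\
&\le(\sigma_1\cdots\sigma_j)^{-2}\exp\big(\kappa^2\|V_{12}\|^2\big).
\end{align*}
In the second line, each element of $Q$ outside $\{1,\dots,j\}$ costs at most a factor $\kappa^2$. The third line uses $V_{11}V_{11}^\top\preceq I$. Taking logarithms and using \eqref{eq:delta}, we get
\[
\sum_{p\in S}G_p(z)\ge\delta-\tfrac12n\kappa^2\omega^2e^{-2g}.
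\]
On the other hand, $z\in\Hc$ gives $\sum_{p\in S}z_p\ge gj(n-j)/n\ge1/2$. Summing the equation $G(z)+\mu z=0$ over $S$, we obtain
\[
d\le2\delta+\mu\le n\kappa^2\omega^2e^{-2g},
\]
and hence $g\le L_d$. So every gap between consecutive sorted coordinates of $z$ is at most $L_d$. Therefore $\|z\|\le\sqrt n\,\osc z\le n^{3/2}L_d$.
\end{proof}

We can now prove convergence for the triangular problem. Below, $C$ denotes an absolute constant.

\begin{theorem}\label{thm:tri}
Consider a triangular problem with a generic initial value $V_0$, and let $0<\epsilon\le1$.
\begin{itemize}
\item[\rm(a)] For every $\delta\ge0$, we have $\|G(x_k)\|\le\epsilon$ for all $k\ge Cn^3L_\epsilon^2$.
\item[\rm(b)] If $\delta>0$, then $G$ has exactly one root $x_*\in\Hc$. The sequences $x_k$, $V_k$, and $T(V_k)$ converge Q-quadratically to $x_*$, $V(x_*)$, and $T(V(x_*))$. Moreover, $\|G(x_k)\|\le\epsilon$ for all
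\[
k\ge Cn^{9/2}L_\delta^2+\log_2\log_2(2/\epsilon).
\]
\end{itemize}
\end{theorem}

\begin{proof}
(a) Put $d=\epsilon^2/(16n^4\kappa\omega)$, so that $L_d\le5L_\epsilon$. As long as $\mu_k\ge d$, Theorem~\ref{thm:bound} and \eqref{eq:mu} with $\gamma=0$ give
\[
\mu_{k+1}\le\Big(1-\frac1{1+724n^3L_d}\Big)\mu_k .
\]
Hence $\mu_k<d$ after $O(n^3L_d\log(6/d))=O(n^3L_\epsilon^2)$ iterations. From then on we use \eqref{eq:inv}, Theorem~\ref{thm:bound} with $\mu_k$ in place of $d$, and $1+\log u\le2\sqrt u$. They give
\[
\|G(x_k)\|\le2n^{3/2}\mu_kL_{\mu_k}\le4n^2\sqrt{\kappa\omega\mu_k}\le\epsilon .
\]

(b) By Theorem~\ref{thm:bound}, all iterates lie in the ball of radius $r=\frac32n^{3/2}L_\delta$ about $0$ in $\Hc$, and $b_k\le b:=181n^3L_\delta$. Since $\delta\le s_1-\max_pa_p\le\log\kappa$, we have
\[
1-\kappa^{-2/(n-1)}\ge1-e^{-2\delta/n}\ge\delta/n .
\]
By Lemma~\ref{lem:gap}, $y^\top J(x)y\ge\gamma\|y\|^2$ for $x$ in this ball and $y\in\Hc$, where
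\[
\gamma=\delta\,n^{-2}\omega^{-4}e^{-8r},\qquad\log(1/\gamma)=O(n^{3/2}L_\delta).
\]
Put $\nu_k=4b\mu_k/\gamma$. Then \eqref{eq:mu} and \eqref{eq:inv} give
\begin{equation}\label{eq:nu}
\nu_{k+1}\le\nu_k\min\Big\{\frac{4b}{1+4b},\,\nu_k\Big\},\qquad\|G(x_k)\|\le\nu_k .
\end{equation}
So $\nu_{k_0}\le1/2$ for some $k_0=O(b\log(b/\gamma))=O(n^{9/2}L_\delta^2)$, and then $\nu_{k_0+j}\le2^{-2^j}$ for all $j\ge0$. This proves the iteration bound.

The bounded sequence $x_k$ has a limit point $x_*$, and $G(x_*)=0$ by \eqref{eq:nu}. By Lemma~\ref{lem:gap}, $G$ is strictly monotone on $\Hc$, so this root is unique. Since the ball is convex,
\begin{equation}\label{eq:eb}
\gamma\|x_k-x_*\|\le\|G(x_k)\|\le2\|x_k-x_*\| .
\end{equation}
In particular, $x_k\to x_*$.

For the Q-rate we also need a lower bound on $\|G(x_k)\|$. Monotonicity gives
\[
0\le\langle z_\mu-x_*,G(z_\mu)\rangle=-\mu\langle z_\mu-x_*,z_\mu\rangle,
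\]
so $\|z_\mu\|\le\|x_*\|$. Also $0<m_0=\|G(0)\|/2\le\|x_*\|$. By \eqref{eq:m}, $m_k\le\frac32\|x_*\|$. Hence, for all large $k$,
\[
\|G(x_k)\|\ge\mu_k\big(\|x_k\|-\tfrac13m_k\big)\ge\tfrac14\|x_*\|\,\mu_k .
\]
Thus $\|x_k-x_*\|$, $\|G(x_k)\|$, and $\nu_k$ are eventually within constant factors of one another, and $\nu_{k+1}\le\nu_k^2$. Finally, $V_k$ and $T(V_k)$ are smooth functions of $x_k$, and $G(x_k)$ is a smooth function of either of them. Their errors are therefore comparable to $\nu_k$ as well.
\end{proof}

Combining this with the splitting gives our main result.

\begin{theorem}\label{thm:main}
Let $\boldsymbol\lambda$ and $\boldsymbol\sigma$ satisfy \eqref{eq:WH}, with $\boldsymbol\lambda$ closed under conjugation. Split the data as in Lemma~\ref{lem:split}, and run Algorithm~1 in exact arithmetic on each triangular problem, from any generic initial value. Let $\mathbf V_k$ collect the $k$th iterates, and put $A_k=A(\mathbf V_k)$. Then no breakdown occurs, and the following statements hold.
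\begin{itemize}
\item[\rm(a)] Every $A_k$ is real and has singular values $\boldsymbol\sigma$. The sequence $A_k$ converges Q-quadratically to a solution of the IESP.
\item[\rm(b)] Define $L_d$ using the largest $\kappa$ and $\omega$ among the triangular problems, and let $\delta>0$ be the smallest of their slacks. For $0<\epsilon\le1$, the eigenvalues of $A_k$ are $\lambda_je^{\epsilon_j}$ with $|\epsilon_j|\le\epsilon$ whenever
\[
k\ge\min\big\{Cn^3L_\epsilon^2,\ Cn^{9/2}L_\delta^2+\log_2\log_2(2/\epsilon)\big\}.
\]
\item[\rm(c)] Suppose that $\boldsymbol\lambda$ is real. Let $X_k$ consist of the singular vector factors of $A_k$ from Lemma~\ref{lem:split}(c) and the strictly upper triangular part of $A_k$. Then $X_k$ converges Q-quadratically to a root of \eqref{eq:old}.
\end{itemize}
If the splitting leaves no triangular problem, it produces a solution directly.
\end{theorem}

\begin{proof}
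Theorem~\ref{thm:step} excludes breakdown. Part (b) follows from Theorem~\ref{thm:tri} and Lemma~\ref{lem:split}(a).

Let $\theta_k$ be the largest residual at step $k$. By the proof of Theorem~\ref{thm:tri}(b), $\theta_{k+1}=O(\theta_k^2)$, and the errors of $\mathbf V_k$ and of the triangular factors are comparable to $\theta_k$. By Lemma~\ref{lem:split}(b), so is the error of $A_k$. The limit solves the IESP by Lemma~\ref{lem:split}(a), which proves (a).

In (c), $X_k$ is a smooth function of $\mathbf V_k$, and $A_k$ is a smooth function of $X_k$. So the error of $X_k$ is comparable to $\theta_k$. The limit of $A_k$ is upper triangular with diagonal $\boldsymbol\lambda$, and hence the limit of $X_k$ is a root of \eqref{eq:old}.
\end{proof}

The analysis also gives a refinement of Horn's theorem: a generic orbit realizes each interior choice of the diagonal exactly once.

\begin{corollary}
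Let $\sigma_1>\sigma_n>0$ and let $V_0$ be generic. Then $x\mapsto\Phi(V(x))$ is a real-analytic diffeomorphism from $\Hc$ onto the relative interior of the convex hull of the permutations of $(s_1,\dots,s_n)$.
\end{corollary}

\begin{proof}
This convex hull is the set of $a$ with $\sum_pa_p=\sum_is_i$ and $\delta\ge0$, and its relative interior is given by $\delta>0$. By Lemma~\ref{lem:gap}, the map is an injective local diffeomorphism into that hyperplane. Its image is relatively open and lies in the hull by \eqref{eq:WH}, so it lies in the relative interior. By Theorem~\ref{thm:tri}(b), it contains the relative interior.
\end{proof}

Some restriction on the initial value is needed, since $V_0=I$ gives $V(x)=I$ for all $x$. Equation \eqref{eq:old} has the same obstruction: for real $\boldsymbol\lambda$, the point $(I,I,0)$ is stationary for $\|F\|^2$ whether or not it is a root.

\section{Examples}

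Both examples are exact calculations. We report no floating-point experiments.

\begin{example}
One initial value works for all triangular problems of order $n$. Let $V_0=\qf(Z)$, where $Z_{pj}=p^{\,j-1}$. Its first $j$ columns span the vectors of values at $1,\dots,n$ of the polynomials of degree less than $j$. Such a vector is recovered from its entries in a set $S$ of size $j$ by Lagrange interpolation, so $V_0$ is generic. For $p\in S$ and $q\notin S$, the interpolation coefficient satisfies
\[
\prod_{l\in S\setminus\{p\}}\frac{|q-l|}{|p-l|}\le\frac{(n-1)!}{(n-j)!}\cdot\frac{2^{j-1}}{(j-1)!}=2^{j-1}\binom{n-1}{j-1}\le3^{n-1}.
\]
Indeed, the $i$th largest distance from $q$ is at most $n-i$, and the denominator is at least $\alpha!\,\beta!$ for some $\alpha+\beta=j-1$. Hence $\omega(V_0)\le n3^{n-1}$. With this choice, the bound in Theorem~\ref{thm:main}(b) depends only on the data. For $\epsilon\le1/4$ it is
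\[
O\Big(\min\big\{n^3(n+\log(\kappa/\epsilon))^2,\ \ n^{9/2}(n+\log(\kappa/\delta))^2+\log\log(1/\epsilon)\big\}\Big).
\]
\end{example}

\begin{example}\label{ex:two}
Take $\boldsymbol\lambda=\{\ii,-\ii\}$ and $\boldsymbol\sigma=\{2,1/2\}$. In \eqref{eq:old}, $W=0$ and $\Lambda$ is orthogonal, so there is no root. The splitting gives one triangular problem, with $a=0$ and $\delta=\log2$. Let $V_0$ be the rotation by $\pi/4$. Then $V(x)$ is the rotation by the acute angle $\vartheta$ with $\tan\vartheta=e^{x_2-x_1}$, and $T_{11}^2=4\cos^2\vartheta+\frac14\sin^2\vartheta$. The root has $\tan\vartheta=2$, and the limits are
\[
T=\begin{bmatrix}1&3/2\\0&1\end{bmatrix},\qquad A=\begin{bmatrix}-3/5&-17/10\\4/5&3/5\end{bmatrix}.
\]
The matrix $A$ has trace $0$, determinant $1$, and $\|A\|^2=17/4$, so it solves the IESP.
\end{example}

\section{Conclusions}

We have given an inexact Newton method that, after an explicit splitting and in exact arithmetic, solves every instance of the IESP from almost every initial value. The rate is Q-quadratic. For a suitable initial value, the iteration count is polynomial in $n$ and in the logarithms of the condition number and the inverse accuracy. The argument rests on the doubly stochastic form of the Jacobian along a scaling orbit.

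We have not tried to optimize the powers of $n$, and the effect of rounding errors remains to be studied. The problems with nonnegative or prescribed entries, treated numerically in \cite{CLJ}, are not covered. For them, condition \eqref{eq:WH} no longer guarantees a solution, so a result like Theorem~\ref{thm:main} would need further hypotheses.

\appendix
\section{Appendix}

\subsection{The splitting of the data}

We prove Lemma~\ref{lem:split}. The devices are classical: splitting at equalities goes back to Horn~\cite{Horn}, and real solutions with conjugate eigenvalues were constructed using plane rotations by Li and Mathias~\cite{LiMathias}.

\begin{proof}[Proof of Lemma~\ref{lem:split}]
List the eigenvalues by decreasing modulus, with conjugate pairs adjacent. Let $\ell$ be the number of nonzero eigenvalues. By \eqref{eq:WH}, $\sigma_1,\dots,\sigma_\ell$ are positive, and we put $s_i=\log\sigma_i$ for $i\le\ell$.

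\emph{The triangular problems.} If $\ell=n$, put $a_i=\log|\lambda_i|$. If $0<\ell<n$, put $a_i=\log\max\{|\lambda_i|,c\}$ for $i\le\ell$, where $c\ge|\lambda_\ell|$ is chosen so that $\sum_{i\le\ell}a_i=\sum_{i\le\ell}s_i$. Such a $c$ exists by \eqref{eq:WH} and continuity.

In both cases, $d_j=\sum_{i\le j}(s_i-a_i)$ is nonnegative for $j\le\ell$, and $d_\ell=0$. For $\ell=n$ this is \eqref{eq:WH}. For $0<\ell<n$, let $j_0$ be the number of indices with $|\lambda_i|>c$. Then \eqref{eq:WH} covers $j\le j_0$, and $d_j$ is concave in $j$ on $[j_0,\ell]$, which covers the rest.

Cut $\{1,\dots,\ell\}$ after each $j$ with $d_j=0$. To a piece $\{i\}$ of length one, assign the matrix $[\sigma_i]$. Every longer piece is a triangular problem with $\delta>0$, because $a$ is nonincreasing and $d_j>0$ inside the piece. Given $\mathbf V$, let $T$ be the direct sum of the triangular matrices of all pieces. It has singular values $\sigma_1,\dots,\sigma_\ell$. Its diagonal entries are $e^{a_i+r_i}$, where $r_i$ is a coordinate of a residual or is zero.

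\emph{Zero eigenvalues.} If $\ell=n$, put $\widehat T=T$. Otherwise $\sigma_n=0$. Append a zero column to $T$. For $i=1,\dots,\ell$ in turn, rotate columns $i$ and $\ell+1$ by a fixed angle whose cosine is $|\lambda_i|e^{-a_i}\in(0,1]$. Before the $i$th rotation, column $\ell+1$ vanishes in rows $i,\dots,\ell$. So the result is upper trapezoidal, with diagonal entries $|\lambda_i|e^{r_i}$.

Place this matrix in the upper left corner of an $n\times n$ zero matrix, and put $\sigma_i$ in position $(i,i+1)$ for $\ell<i<n$. Call the result $\widehat T$. When $\ell=0$, only this last step is needed. The new entries occupy rows and columns that are otherwise zero, so $\widehat T$ is upper triangular with singular values $\boldsymbol\sigma$. In fact,
\begin{equation}\label{eq:That}
\widehat T=\diag(T,\sigma_{\ell+1},\dots,\sigma_n)\,Z_0
\end{equation}
for an orthogonal matrix $Z_0$ that does not depend on $\mathbf V$.

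\emph{Signs and conjugate pairs.} Put $A(\mathbf V)=\Theta\widehat T$, where $\Theta$ is orthogonal and block diagonal. For a real eigenvalue $\lambda_i$, the block of $\Theta$ is $-1$ if $\lambda_i<0$ and $1$ otherwise. For a pair $|\lambda_i|e^{\pm\ii\varphi}$ with $0<\varphi<\pi$, let $\left[\begin{smallmatrix}\alpha&w\\0&\beta\end{smallmatrix}\right]$ be the corresponding diagonal block of $\widehat T$, so that $\alpha,\beta>0$. The block of $\Theta$ is $\left[\begin{smallmatrix}\cos\psi&-\sin\psi\\\sin\psi&\cos\psi\end{smallmatrix}\right]$, where
\[
\psi=\arctan\frac{w}{\alpha+\beta}+\arccos\frac{2\sqrt{\alpha\beta}\,\cos\varphi}{\sqrt{(\alpha+\beta)^2+w^2}} .
\]
The argument of $\arccos$ has modulus at most $|\cos\varphi|<1$, so $\psi$ is a smooth function of $\widehat T$. The product of the two blocks has determinant $\alpha\beta$ and trace
\[
(\alpha+\beta)\cos\psi+w\sin\psi=2\sqrt{\alpha\beta}\cos\varphi .
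\]
Its eigenvalues are therefore $\sqrt{\alpha\beta}\,e^{\pm\ii\varphi}=|\lambda_i|e^{(r_i+r_{i+1})/2}e^{\pm\ii\varphi}$. Since $A(\mathbf V)$ is block upper triangular, this proves (a).

The first column of each $2\times2$ diagonal block of $A(\mathbf V)$ is $\alpha(\cos\psi,\sin\psi)^\top\ne0$. So $\Theta$, $\widehat T$, and $T$ can be recovered smoothly from $A(\mathbf V)$, which proves (b). If $\boldsymbol\lambda$ is real, then $\Theta$ is a constant diagonal matrix, and (c) follows from \eqref{eq:That}.
\end{proof}

\end{document}
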